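# The Price of the Dimension in Zeroth-Order Budget Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function of $d$ variables is observed through adversarial intervals, of length at most $c/\mathfrak B^\alpha$ after $\mathfrak B$ queries of the same point. For every $\alpha\le1/2$, we determine the best bound on the number of $\varepsilon$-suboptimal queries that can hold for all $\varepsilon$ at once. Up to $d^{o(1)}$ and logarithmic factors, it is $(c\,d^{\gamma}/\varepsilon)^{1/\alpha}$ with $\gamma=\max\{1,\frac12+2\alpha\}$. The price of the dimension thus has a phase transition at $\alpha=1/4$.

## 1 Introduction

How much does the dimension cost when accurate evaluations of a convex function must be paid for? In the budget model of Bachoc, Cesari, Colomboni and Paudice [2022a], querying a point $\mathfrak B$ times locates its value in an interval of length $c/\mathfrak B^\alpha$. On a segment, Bachoc et al. [2022b] prove that Dyadic Search has cumulative regret of order $cT^{1-\alpha}$, up to a logarithm. Their argument controls a finer quantity. For every $\varepsilon$, roughly $(c/\varepsilon)^{1/\alpha}$ queries are $\varepsilon$-suboptimal, and the regret bound follows by integrating over $\varepsilon$.

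We find the $d$-dimensional form of this guarantee. Set
$$\gamma:=\max\Big\{1,\ \frac12+2\alpha\Big\},\qquad \gamma_-:=\max\Big\{1,\ \frac12+\alpha+\frac{\alpha}{2-\alpha}\Big\}.$$
Omitting $d^{o(1)}$ and logarithmic factors, the contributions are the following.

- For $\alpha\le1/2$, an algorithm that knows neither $c$ nor $\alpha$ makes at most $(cd^\gamma/\varepsilon)^{1/\alpha}+d^3$ queries that are $\varepsilon$-suboptimal. It works on every convex body, with no Lipschitz or smoothness assumption (Theorem 1).
- The exponent $\gamma$ is optimal for every $\alpha\le1/2$ (Theorem 2).
- For long horizons, the minimax cumulative regret is at most $cd^{\gamma}T^{1-\alpha}$ if $\alpha\le1/2$, and at least $cd^{\gamma_-}T^{1-\alpha}$ if $\alpha\le1$. It is therefore linear in $d$ for $\alpha\le1/4$ and superlinear for $(7-\sqrt{33})/4\approx0.314<\alpha\le1$.

The exponent of the cumulative regret itself is not determined here for $\alpha>1/4$.

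**Related Work.** Bachoc et al. [2024] treat the multivariate budget problem by coordinate descent. Suvorikova et al. [2026] tune the fidelity of gradient methods for smooth objectives. For general convex functions, Belloni et al. [2015] reach accuracy $\varepsilon$ with $\tilde O(d^{4.5})$ evaluations of precision $\varepsilon/d$, which gives optimization error $\tilde O(cd^{1+4.5\alpha}T^{-\alpha})$ in the budget model.

Sub-Gaussian noise corresponds to $\alpha=1/2$. There the best regret bound is $\tilde O(d^{3/2}\sqrt T)$ [Fokkema et al., 2024; Bakhtiari et al., 2026], and Rajaraman and Han [2026] prove a lower bound $d^{4/3}\sqrt T$. These exponents are the values of $\gamma$ and $\gamma_-$ at $\alpha=1/2$.

Our hard instances adapt the hidden direction of Risteski and Li [2016] and the hidden tube of Rajaraman and Han [2026]. The algorithm uses randomized multilevel estimation [Rhee and Glynn, 2015], Gaussian smoothing [Nesterov and Spokoiny, 2017], cuts obtained from membership tests [Lee et al., 2018], and optimization over small balls [Carmon et al., 2020].

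**Outline of the paper.** Section 2 gives the setting and Section 3 the algorithm. Sections 4 and 5 prove the upper and lower bounds.

## 2 Setting

Let $I\subset\mathbb R^d$ be a known convex body and $f\colon I\to[0,M]$ an unknown continuous convex function. As in the regret theorem of Bachoc et al. [2022b], every round carries one unit of budget.

> **Optimization Protocol 1.** For $t=1,\dots,T$:
> 1. The optimizer chooses $X_t\in I$, possibly at random.
> 2. The environment reveals an interval $J_t\ni f(X_t)$.

The function is fixed before the interaction. The intervals may depend arbitrarily on the past, subject to one restriction.

**Assumption 1.** For some $c\ge0$ and $\alpha>0$, we have $|J_t|\le c/\mathfrak B_t^\alpha$ for all $t$, where $\mathfrak B_t:=\#\{s\le t:X_s=X_t\}$.

Write $p:=1/\alpha$, and call $\Delta_t:=f(X_t)-\min f$ the *gap* of a query. The performance measures are
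$$N_T(\varepsilon):=\#\{t\le T:\Delta_t>\varepsilon\},\qquad R_T:=\sum_{t=1}^T\Delta_t=\int_0^MN_T(\varepsilon)\,\mathrm d\varepsilon .$$

Throughout, $Z$ and $\xi$ are standard Gaussian vectors, $\mathbb B$ is the Euclidean unit ball, and $\Pi_E$ is the orthogonal projection onto $E$. For a set $S$, let $h_S(z):=\sup_{y\in S}\langle z,y\rangle$, and let $w(S):=\mathbb E h_S(Z)$ be its Gaussian width. For a matrix $B$, let $|B|:=(BB^\top)^{1/2}$ and $\|B\|_1:=\operatorname{tr}|B|$.

## 3 Multilevel Search

This section describes the algorithm, whose inputs are $I$, $M$, $T$ and a large integer $k$. With $C_k$ a large constant depending on $k$, set
$$n:=d+1,\quad L:=\lceil C_k\ln(nT)\rceil,\quad \Lambda:=\big\lceil\max\{n^{2/k},L^{5^k}\}\big\rceil,\quad \Omega:=\Lambda^{100},\quad W:=\Lambda^9n .$$
Let $\bar r$ be the smallest power of $\Lambda$ that is at least $\Lambda W$. Fixed powers of $\Lambda$ should be thought of as negligible.

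The algorithm maintains a ceiling $\tau$, which defines the unknown body
$$K:=\{(x,h):x\in I,\ f(x)\le h\le\tau\}\subset\mathbb R^n .$$
We call $h$ the height and write $e$ for the vertical unit vector. The algorithm also maintains a number $\sigma>0$ and a *frame*, that is, a system of affine coordinates with origin $o\in\operatorname{int}K$. Norms, widths and the gauge $g(y):=\inf\{s>0:y\in sK\}$ refer to the current frame. The invariant is
$$\mathbb E g(Z)\le1,\qquad w(K)\le W,\qquad o-\sigma e\in K,\qquad \sigma\ge(\tau-\min f)/4. \tag{1}$$
A set containing $0$ and $y$ has width at least $|y|/3$. Applying this to $K$ and its polar gives $\mathbb B/3\subset K\subset3W\mathbb B$.

There are five auxiliary routines.

**The gauge routine.** A *test* of a point $(x,h)$ at precision $\delta\le1$ answers "out" at once if $x\notin I$ or $h>\tau$. Otherwise it queries $x$ until $\inf J_t>h$ ("out") or $|J_t|\le\delta\sigma$ ("in"). The *price* of the test is $\delta^{-p}$.

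The routine $\mathrm{gauge}(y,\delta)$ bisects on $s\in[0,3|y|]$ by testing $y/s$ at precision $\delta/2$. It stops when the bracket has length at most $\delta/2$ and returns its lower end.

**The measure routine.** We optimize over $n\times(n+2)$ matrices $P=(a,b,A)$ in the set
$$\mathcal P:=\{|a|,|b|\le\bar r,\ \|A\|_{\rm op}\le\Lambda^9\},\qquad\text{with the norm}\quad\|P\|^2:=|a|^2+|b|^2+n\|A\|_F^2 .$$
Let $V:=(1,\varsigma_0,\varsigma)$, where $\varsigma_0$ and the $n$ entries of $\varsigma$ are independent uniform signs. Define
$$\Phi(P):=\mathbb E g(PV)=\mathbb E g(a+\varsigma_0b+A\varsigma),\qquad H:=1+\Phi .$$
An *atom* is a pair $(P,v)$ with $P\in\mathcal P$, $v\ge1$ and $|v-H(P)|\le H(P)/\Lambda$. A *certificate* is a finitely supported distribution $\pi$ on atoms. Its *slope*, unknown to the optimizer, is
$$G_\pi:=\mathbb E\big[\nabla g(y)V^\top\big],\qquad\text{where } y:=PV/v+Z/\Lambda,\quad (P,v)\sim\pi .$$

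The $(m,N)$-*estimate* of $G_\pi$ draws $N$ independent copies $(y_i,V_i,Z_i)$. For each copy, it computes $g_{i,j}:=\min\{\Lambda^{11},\mathrm{gauge}(y_i,2^{-j})\}$ for $j=0,1,\dots,l_i$. After each level $j<m$, a fresh coin decides with probability $1/4$ to continue, and the process always stops at level $m$. The estimate is
$$\frac\Lambda N\sum_{i=1}^N\hat g_iZ_iV_i^\top,\qquad \hat g_i:=g_{i,0}+\sum_{j=1}^{l_i}4^j(g_{i,j}-g_{i,j-1}).$$
For $r\ge1$, the routine $\mathrm{measure}(\pi,r)$ assembles a matrix from two such estimates:

- The first two columns use $m=\lceil\log_2(\Omega r)\rceil$ and $N=\Omega^3\min\{n^2,nr^2\}$.
- The other columns use $m=\lceil\log_2(\Omega\max\{1,r/\sqrt n\})\rceil$ and $N=\Omega^3nr^2$.

**The solve routine.** Let $\mathcal D\subset\mathcal P$ be a known nonempty compact convex set of diameter at most $\Lambda^j$, with $j\ge-1$. Put $\epsilon_j:=100^{j+2}/\Lambda$. The routine $\mathrm{solve}(\mathcal D,j)$ returns an atom and a certificate. When $j$ is omitted, it is the smallest admissible value, which is at most $k-2$.

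If $j=-1$, pick any $P\in\mathcal D$. Let $v$ be the average of $\Omega$ draws of $1+\mathrm{gauge}(PV,\Lambda^{-2})$. Return $(P,v)$ and the point mass at $(P,v)$.

If $j\ge0$, let $\epsilon:=\epsilon_{j-1}$ and $\mathcal C:=\mathcal D$, and fix $P^\circ\in\mathcal D$. While $\mathcal C\neq\varnothing$, do the following.

1. Let $\mathcal U$ be the closed ball of radius $\Lambda^{j-1}/2$ around the point of $\mathcal C$ nearest to $P^\circ$.
2. While $\mathcal C\cap\mathcal U\ne\varnothing$, obtain $(P_i,v_i)$ and $\pi_i$ from $\mathrm{solve}(\mathcal C\cap\mathcal U,j-1)$, and set
$$\hat\ell_i(P):=(1-3\epsilon)v_i+\langle\mathrm{measure}(\pi_i,\Lambda^j),P-P_i\rangle,$$
$$\mathcal C:=\Big\{P\in\mathcal D:\max_{s\le i}\hat\ell_s(P)\le(1-9\epsilon)\min_{s\le i}v_s\Big\}.$$

Once $\mathcal C$ is empty, the minimax theorem gives convex weights with $\sum_i\lambda_i\hat\ell_i\ge(1-9\epsilon)\min_iv_i$ on $\mathcal D$. Return the atom with the smallest $v_i$ and the certificate $\sum_i\lambda_i\pi_i$.

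**The maximize routine.** Let $\phi$ be linear and $s\ge1$. The routine $\mathrm{maximize}(\mathcal D,\phi,s)$ performs $L$ bisection steps on $z\in\phi(\mathcal D)$, starting from its minimum. It accepts $z$ if $\mathrm{solve}(\mathcal D\cap\{\phi\ge z\})$ returns $v\le1.01(1+s)$. It outputs the matrix found for the largest accepted $z$. We identify a vector $a$ with $(a,0,0)$.

**The round routine.** This routine improves the frame. For each radius $r=\Lambda,\Lambda^2,\dots,\bar r$ in turn, it runs $\Lambda^6$ iterations. Each iteration produces a pair $(a_i,A_i)$ and uses
$$Y:=\Big(\mathrm{Id}+\Lambda^{-7}\sum A_i\Big)^{-1/2},$$
where the sum is over all earlier iterations. All Gaussian vectors below are drawn just before they are used.

1. Obtain $(a,b,0)$ from $\mathrm{maximize}$ on $\{(a,b,0)\in\mathcal P:|b|\le r/2\}$, with $\phi=\langle\xi,2Yb\rangle$ and $s=1$. Put $y_0:=a+b$ and $\mathcal D_0:=\bar r\mathbb B\cap(y_0+\Lambda r\mathbb B)$.
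2. For $i\le N_1:=\lceil\Omega(n/r)^2\rceil$, let $y_i:=\mathrm{maximize}(\mathcal D_0,\langle\xi_i,Y\cdot\rangle,3)$. Let $U$ be the span of the vectors $Y(y_i-y_0)$.
3. For $i\le N_2:=\lceil\Omega^3(n/r)^2\rceil$, let $y_i':=\mathrm{maximize}(\mathcal D_0,\langle\Pi_U\xi_i',Y\cdot\rangle,4)$. Put $\hat B:=N_2^{-1}\sum_i(y'_i-y_0)(\Pi_U\xi'_i)^\top$.
4. Obtain the new pair from $\mathrm{solve}$ on the convex set
$$\{(a,0,A)\in\mathcal P:\ A=A^\top\succeq\mathrm{Id}/2,\ \operatorname{tr}(A^{-1}|\hat B|)\le\Lambda n\}.$$

The output frame has origin $\tilde o:=\Lambda^{-7}\sum a_i/100$. Its axes are the columns of $Y^{-2}/(100L)$, for the final $Y$.

> **Algorithm 2 (Multilevel Search).**
>
> **Initialization:** $\tau:=3M$, $\sigma:=M$, and the frame given by fact (F1) below for the known body $I\times[M,3M]$.
>
> Run $\lceil\log_{8/5}(3T)\rceil$ epochs of the following form.
> 1. Let $y:=\mathrm{maximize}(\bar r\mathbb B,-\mathrm{height},1)/1.1$.
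> 2. Run $\mathrm{round}$, obtaining a frame with origin $\tilde o$.
> 3. Set $\sigma:=(\tau-\mathrm{height}(y))/4$, and then $\tau:=\tau-2\sigma$.
> 4. Take $o:=\frac34y+\frac14\tilde o+\sigma e$ as the origin, and the axes from Line 2 divided by $4$.
>
> Afterwards, query the $I$-component of $o$ in every round.

If an estimation failure makes an instruction impossible, the algorithm continues arbitrarily.

## 4 Upper bound

We now bound the number of suboptimal queries of Multilevel Search.

**Theorem 1.** *For every $\alpha\in(0,1/2]$ and $\eta>0$, there are $k$ and $C$ with the following property. For all $d$, $I$, $M$, $f$, all $T\ge2$, and every environment satisfying Assumption 1, with probability at least $1-1/T$,*
$$N_T(\varepsilon)\le Cd^\eta\ln^C(dT)\Big[\Big(\frac{c\,d^\gamma}{\varepsilon}\Big)^{1/\alpha}+d^3\Big]\qquad\text{for all }\varepsilon\ge M/T,$$
*and*
$$R_T\le Cd^\eta\ln^C(dT)\big[c\,d^\gamma T^{1-\alpha}+Md^3\big].$$

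Informally, an epoch uses about $\min\{(d\delta)^4,d^3\delta^2\}$ tests of precision $\delta\in[1/d,1]$. For $\alpha<1/4$, the price is dominated by very few tests of precision $1/d$. For $1/4<\alpha<1/2$, it is dominated by $d^2$ tests of precision $1/\sqrt d$. Few precise tests suffice because slopes only need to be accurate on $K$, whose width is kept near $d$.

**Proof.** Below, $C$ denotes absolute constants and $\kappa$ denotes absolute powers of $L$. Both may change from line to line. For prices, $\lesssim$ hides a factor $\Lambda^{Cp}$. We take $k$ large, and $C_k$ so large that $e^{L/C}\ge n\Lambda T$ for each of the finitely many constants $C$ that occur. We analyze the complete run, extended past time $T$ with exact answers.

We use the following known facts.

- **(F1)** Let $K'\subset\mathbb R^n$ be a convex body with barycenter $o^\star$. There is $A^\star\succ0$ such that $(A^\star)^{-1}(K'-o^\star)$ has mean Gaussian gauge at most $1$ and width at most $Cn\ln^3n$ [Milman, 2015; Bizeul and Klartag, 2025, Corollary 1.7].
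- **(F2)** Suppose $\langle\Xi,u\rangle$ is $s|u|$-sub-Gaussian for all $u$, and $0\in S$. Then $h_S(\Xi)\le Cs\sqrt L\,w(S)$ with probability at least $1-2e^{-L}$. This is generic chaining combined with the majorizing measure theorem [Talagrand, 2014, Chapter 2].
- **(F3)** For any norm on $\mathbb R^n$ and any square-integrable $y$, the matrix $F=\mathbb E[y\xi^\top]$ satisfies $\mathbb E\|F\xi\|^2\le C\ln^2(n)\,\mathbb E\|y\|^2$ [Pisier, 1989, Chapter 2].
- **(F4)** Consider $N$ martingale differences in a Hilbert space whose conditional $l$-th moments are at most $l!\,s^2b^{l-2}/2$ for all $l\ge2$. Their sum has norm at most $C(s\sqrt{NL}+bL)$ with probability at least $1-2e^{-L}$ [Pinelis, 1994, Theorem 3.3].

Each concentration bound we invoke fails with conditional probability at most $Ce^{-L}$. Until one fails, at most $(n\Lambda)^C$ are invoked. So any routine, and also the entire run, succeeds with probability at least $1-e^{-L/2}\ge1-1/T$. The claims below hold with this probability, assuming (1).

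**Claim 1.** *A test of precision $\delta$ at a point of gap $\Delta$ lasts at most $1+(8c/(\delta\Delta))^p$ rounds. Moreover, $|\mathrm{gauge}(y,\delta)-g(y)|\le\delta(1+g(y))$.*

*Proof of Claim 1.* The test stops once $|J_t|\le\delta\Delta/8$. If $\Delta\le8\sigma$, such an interval is short enough. Otherwise $f(x)-h\ge\Delta-4\sigma>\Delta/2$, so the interval lies above $h$.

The answer "out" implies that the tested point has gauge larger than $1$. The answer "in" implies that $(x,h+\delta\sigma)$ is in the epigraph of $f$. Averaging this point with $o-\sigma e$, with weights proportional to $1$ and $\delta$, shows that the tested point has gauge at most $1+\delta$. The final bracket of the bisection therefore satisfies $s_-\le g(y)\le(1+\delta/2)s_+$, which gives the claim. ∎

**Claim 2.** *Let $1\le r\le\Lambda\bar r$. The output $\hat G$ of $\mathrm{measure}(\pi,r)$ satisfies*
$$|\langle\hat G-G_\pi,P-P'\rangle|\le\frac{H(P)+H(P')}{\Lambda}\qquad\text{whenever }\|P-P'\|\le r .$$
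*Its price is $\lesssim(r/n)^2n^{p\gamma}$.*

*Proof of Claim 2.* Consider either of the two $(m,N)$-estimates. Both have $N\ge4^m$. By Jensen's inequality, $g(a\pm b)\le2\Phi(P)$. By (F2) applied to the polar of $K$, with probability at least $1-2e^{-L}$,
$$g(PV)\le2\Phi(P)+g(A\varsigma)\le2\Phi(P)+\Lambda^{10}. \tag{2}$$
The same fact controls $g(Z)$. Hence $\bar g_i:=\min\{\Lambda^{11},g(y_i)\}$ is within $2^{-m}$ of $g(y_i)$ in $L^2$.

*Bias.* By Claim 1, $e_j:=g_{i,j}-\bar g_i$ satisfies $|e_j|\le C\Lambda^{11}2^{-j}$, so $|\hat g_i|\le C\Lambda^{11}2^{l_i}$. Also
$$\hat g_i-\bar g_i=\sum_{j<m}4^je_j\big(\mathbb I\{l_i\ge j\}-4\,\mathbb I\{l_i\ge j+1\}\big)+4^me_m\mathbb I\{l_i=m\}.$$
Each coin is tossed after the preceding answer, so the terms with $j<m$ have conditional mean zero, whatever the environment does. Given the past and $(y_i,V_i,Z_i)$, the mean of $\hat g_i-\bar g_i$ is thus at most $C\Lambda^{11}2^{-m}$ in absolute value.

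Gaussian integration by parts gives $G_\pi=\Lambda\,\mathbb E[g(y)ZV^\top]$. The entries of $ZV^\top$ are orthonormal in $L^2$. By Bessel's inequality, $\Lambda\,\mathbb E[\hat g_iZ_iV_i^\top\mid\text{past}]$ is within $C\Lambda^{12}2^{-m}$ of $G_\pi$ in Frobenius norm.

*Fluctuations.* Let $\mu_i:=\mathbb E[\hat g_iZ_iV_i^\top\mid\text{past},l_i]$. Bessel's inequality gives $\|\mu_i\|_F\le C\Lambda^{11}2^{l_i}$. Since $\mathbb E4^{l_i}\le m+1$ and $2^m\le\sqrt N$, (F4) and the bias bound give
$$\Big\|\frac\Lambda N\sum_i\mu_i-G_\pi\Big\|_F\le\kappa\Lambda^{12}2^{-m}.$$
By Chernoff's bound, at most $LN4^{-j}$ copies reach level $j$, so $\sum_i4^{l_i}\le\kappa N$. Condition on $l_1,\dots,l_N$. The remainder $\Xi:=\frac\Lambda N\sum_i(\hat g_iZ_iV_i^\top-\mu_i)$ is then a sum of martingale differences, and each of its columns is $\kappa\Lambda^{12}N^{-1/2}$-sub-Gaussian. By (F2), each column $\Xi_l$ satisfies
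$$h_{K-K}(\Xi_l)\le\kappa\Lambda^{12}W/\sqrt N,\qquad|\Xi_l|\le\kappa\Lambda^{12}\sqrt{n/N}.$$

For the first two columns, use $a,b\in2\Phi(P)(K-K)$ if $r\ge\sqrt n$, and use $|a-a'|,|b-b'|\le r$ otherwise. For the remaining columns, use $\|A-A'\|_F\le r/\sqrt n$. The choices of $m$ and $N$ then give the stated accuracy.

*Price.* An estimate has price $\lesssim N\sum_{j\le m}2^{(p-2)j}\lesssim N2^{(p-2)m}$, because $p\ge2$. So $(n/r)^2$ times the total price is
$$\lesssim\min\{n^4r^{p-4},n^3r^{p-2}\}+n^3\max\{1,r/\sqrt n\}^{p-2}\lesssim\max\{n^p,n^{2+p/2}\}=n^{p\gamma}.$$
Here we used $r\le\Lambda^{12}n$, and that the first term is maximized over $[1,n]$ at $r=\sqrt n$ or $r=n$. ∎

**Claim 3.** *The routine $\mathrm{solve}(\mathcal D,j)$ has price $\lesssim(\Lambda^j/n)^2n^{p\gamma}$. It returns an atom $(P_*,v_*)$ and a certificate $\pi$ with*
$$H(P)\ \ge\ 1+\langle G_\pi,P\rangle\ \ge\ H(P_*)-\epsilon_jH(P)\qquad\text{for all }P\in\mathcal D. \tag{3}$$

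*Proof of Claim 3.* The first inequality holds for every certificate and every matrix $P$, since $\langle\nabla g(y),z\rangle\le g(z)$. In particular, $\|G_\pi\|_F\le3$.

Let $j=-1$. The output is an atom by Claim 1, (2) and Hoeffding's inequality. The identity $\langle\nabla g(y),y\rangle=g(y)$ and Jensen's inequality give $\langle G_\pi,P_*\rangle\ge\Phi(P_*)-v_*/\Lambda$. Since $\mathcal D$ has diameter at most $1/\Lambda$, (3) follows.

Let $j\ge0$, and write $H_i:=H(P_i)$ and $\ell_i:=1+\langle G_{\pi_i},\cdot\rangle$. By induction, $(1-\epsilon)H_i\le\ell_i(P_i)\le H_i$. Claim 2 then gives
$$-4\epsilon H_i-\epsilon H\le\hat\ell_i-\ell_i\le\epsilon H\qquad\text{on }\mathcal D. \tag{4}$$
Suppose $P\in\mathcal C\cap\mathcal U$ survives the $i$-th cut. By induction and (4),
$$(1-4\epsilon)H_i-2\epsilon H(P)\le\hat\ell_i(P)\le(1-8\epsilon)H_i ,$$
so $H(P)\ge2H_i$. Since $1\le H\le C\bar r$, each ball $\mathcal U$ is emptied after at most $L$ cuts.

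The sets $\mathcal C$ are convex and nested. So each emptied ball increases $\operatorname{dist}(P^\circ,\mathcal C)^2$ by at least $\Lambda^{2j-2}/4$, and there are at most $5L\Lambda^2$ recursive calls. The number of calls at level $i$ is at most $(5L\Lambda^2)^{j-i}\le\Lambda\cdot\Lambda^{2(j-i)}$. Calls at level $-1$ have price $\lesssim1$, and Claim 2 bounds the rest.

Finally, (4) and the choice of the weights give $1+\langle G_\pi,P\rangle\ge(1-10\epsilon)H(P_*)-\epsilon H(P)$ on $\mathcal D$. This forces $H(P_*)\le2H(P)$, and (3) follows because $21\epsilon\le\epsilon_j$. ∎

It follows that whenever $\mathcal D$ meets $\{\Phi\le s\}$, the output $P$ of $\mathrm{maximize}(\mathcal D,\phi,s)$ satisfies
$$\Phi(P)\le1.1s,\qquad\phi(P)\ge\max_{\mathcal D\cap\{\Phi\le s\}}\phi-\operatorname{Lip}(\phi)/\bar r. \tag{5}$$

We turn to $\mathrm{round}$. Let $D:=K-K$, and define the usual $\ell$-norm $\ell(B):=(\mathbb E\|B\xi\|_D^2)^{1/2}$. It satisfies $\ell(BO)\le\ell(B)\|O\|_{\rm op}$ and $\ell(|B|)=\ell(B)$. For every matrix $\Psi$,
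$$\|\Psi B\|_1\le C\,\ell(B)\,w(\Psi K),\qquad\|YB\|_1^2\le\operatorname{tr}(Y^2|B|)\operatorname{tr}|B|. \tag{6}$$
For the first inequality, choose an orthogonal $O$ with $\|\Psi B\|_1=\mathbb E\langle\xi,\Psi BO\xi\rangle$. Bound the integrand by $\|BO\xi\|_D\,h_{\Psi D}(\xi)$, and use Cauchy–Schwarz and the equivalence of Gaussian moments. The second inequality is Cauchy–Schwarz for matrices.

Progress is measured by
$$\omega(r):=\max\{\|YB\|_1:\ell(B)\le1,\ \|B\|_F\le r\}.$$
It never increases during the routine, because $Y^2$ decreases. Let $\theta_j:=L^{C_04^{k-j}}$, with $C_0$ a large absolute constant. For large $k$, we have $\theta_0^2\le\Lambda$. We will show that $\omega(\Lambda^j)\le W/\theta_j$ after the iterations at radius $\Lambda^j$. For $j=0$, this holds because $\omega(1)\le\sqrt n$.

Fix $r=\Lambda^j$, and put
$$\theta:=\theta_j,\quad t:=W/\theta,\quad\beta:=W/\theta^4,\quad r_+:=\min\{\Lambda r,30W\},\quad q:=\lceil(C\Lambda W/r)^2\rceil .$$
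Assume inductively that $\omega(r/\Lambda)\le\beta$. Given $B$, let $Q$ project onto its top $q$ right singular vectors, or onto its row space if that is smaller. By (6), $\|B(\mathrm{Id}-Q)\|_F\le\|B\|_1/\sqrt q\le\ell(B)r/\Lambda$. Hence
$$\|YB(\mathrm{Id}-Q)\|_1\le\ell(B)\,\beta. \tag{7}$$

**Claim 4.** *In an iteration at radius $r$, there is a matrix $B$ with $\ell(B)\le\kappa$, $\|B\|_F\le r_+$ and $\|\hat B-B\|_1\le n$. If $\omega(r)>t$, then also $\operatorname{tr}(YB)\ge t/C$. In all cases, the output of Step 4 has $\Phi\le3$.*

*Proof of Claim 4.* By (5), $a\pm b\in3K$ in Step 1. Write $K_s:=sK\cap(y_0+\Lambda r\mathbb B)$.

*The mean matrices.* In Step 2, let $F_i:=\mathbb E[(y_i-y_0)\xi_i^\top\mid\text{past}]$, where $y_i$ is replaced by $y_0$ if (5) fails. Let $F$ be the average of the $F_i$. Since $y_i\in K_4$, (F3), Bessel's inequality and (5) give
$$\ell(F)\le\kappa,\quad\|F\|_F\le r_+,\quad\operatorname{tr}(YF)\ge w(YK_3)-2,\quad\operatorname{tr}(\Psi F)\le w(\Psi K_4)\ \text{ for all }\Psi. \tag{8}$$
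Define $F'$ in the same way for Step 3, and let $B:=F'\Pi_U$. Then $\ell(B)\le\kappa$, $\|B\|_F\le r_+$ and
$$\operatorname{tr}(YB)\ge w(\Pi_UYK_4)-2. \tag{9}$$
Since $\dim U\le N_1$, (F4) gives $\|\hat B-B\|_F\le\kappa r_+\sqrt{N_1/N_2}$. This difference has rank at most $N_1$, so $\|\hat B-B\|_1\le\kappa r_+N_1/\sqrt{N_2}\le n$.

*Step 1 finds a wide neighborhood.* Suppose $\omega(r)>t$, and let $D_r:=D\cap r\mathbb B$. A maximizer $B_0$ in the definition of $\omega(r)$ has $\mathbb E\|B_0\xi\|_{D_r}^2\le2$. The argument for (6) therefore gives $w(YD_r)\ge t/C$. We show that
$$w(YK_3)\ge t/C. \tag{10}$$
If $r\ge t/L$, then $K\subset K_3$, and (10) is immediate.

Otherwise, Gaussian concentration and (5) give $\langle\xi,2Yb\rangle\ge t/C$. By Sudakov's inequality, $3K$ is covered by $\exp(C(W/\Lambda r)^2)$ fixed cells of diameter $\Lambda r/2$. To each cell, associate the set $S$ of differences $y-y'$ with $y,y'\in3K$, $y$ in the cell, and $|y-y'|\le r$. Gaussian concentration gives, for all cells at once,
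$$h_{YS}(\xi)\le w(YS)+CW/\Lambda+r\sqrt{2L}.$$
The last two terms are negligible compared with $t$. For the cell containing $y_0$, we have $2b\in S\subset K_3-K_3$. This proves (10).

*A small subspace carries the width.* Build a subspace $E$ as follows, starting from $\{0\}$. Suppose some $B'$ with $\ell(B')\le1$ and $\|B'\|_F\le\Lambda r$ has $\operatorname{tr}(YB'\Pi_{E^\perp})>2\beta$. Take the projection $Q$ associated with $B'\Pi_{E^\perp}$ in (7), and add its range to $E$. By (7), $\operatorname{tr}(YB'Q)>\beta$.

The successive matrices $B'Q$ have orthogonal row spaces. After $\Lambda^4$ steps, their average would have $\ell$-norm at most $1$ and Frobenius norm at most $r/\Lambda$, contradicting $\omega(r/\Lambda)\le\beta$. So the process stops with $\dim E\le\Lambda^4q$. Note that $E$ depends only on $K$, $Y$ and $r$.

*Step 2 captures it.* By (8), (10) and the stopping rule, $\operatorname{tr}(YF\Pi_E)\ge t/C-\kappa\beta$. The empirical matrix $N_1^{-1}\sum_iY(y_i-y_0)\xi_i^\top\Pi_E$ has range in $U$. By (F4), it is within $\kappa r_+\dim E/\sqrt{N_1}\le n$ of $YF\Pi_E$ in $\|\cdot\|_1$. Therefore
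$$w(\Pi_UYK_4)\ge w(\Pi_E\Pi_UYK_4)\ge\operatorname{tr}(\Pi_E\Pi_UYF)\ge t/C-\kappa\beta-n .$$
With (9), this gives $\operatorname{tr}(YB)\ge t/C$.

*Step 4 is feasible.* Take $o^\star$ and $A^\star$ from (F1) for $K$. Let $A_0$ be $A^\star/L$ with its eigenvalues capped at $\Lambda^9$, and let $A:=(\mathrm{Id}+A_0)/2$. By (F2), $o^\star+A_0\varsigma\in K$ with probability at least $1-2e^{-L}$. Also $\mathbb Eg(\varsigma)\le\sqrt{\pi/2}$. Hence $\Phi(o^\star/2,0,A)\le2$.

Moreover, $A^{-1}\preceq2L(A^\star)^{-1}+2\Lambda^{-9}\mathrm{Id}$, and these matrices commute. By (6),
$$\operatorname{tr}(A^{-1}|\hat B|)\le\|A^{-1}\hat B\|_1\le2L\|(A^\star)^{-1}B\|_1+2\Lambda^{-9}\|B\|_1+2n\le\kappa n\le\Lambda n .$$
So the set in Step 4 contains a point with $\Phi\le2$, and Claim 3 concludes. ∎

**Claim 5.** *The routine $\mathrm{round}$ has price $\lesssim n^{p\gamma}$. In the frame it returns, $\mathbb Eg(Z)\le1$ and $w(K)\le W/4$.*

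*Proof of Claim 5.* An iteration makes at most $\Lambda^C(n/r)^2$ calls to $\mathrm{solve}$ on sets of diameter at most $2\Lambda r$, and $O(L)$ other calls. Claim 3 gives the price.

Suppose that $\omega(r)>t$ after the $m:=\Lambda^6$ iterations at radius $r$. Then this held in all of them. Number them $1,\dots,m$. Let $Y_{i-1}$ and $Y_i$ be the values of $Y$ before and after iteration $i$, let $B_i$ be given by Claim 4, and let $S_i:=|B_i|$. By (6), $\operatorname{tr}S_i\le\kappa W$ and
$$\operatorname{tr}(Y_{i-1}^2S_i)\ge\frac{W}{\kappa\theta^2}.$$
Since $Y_i^2\preceq\Lambda^7A_i^{-1}$, the constraint in Step 4 and (6) give
$$\operatorname{tr}(Y_i^2S_i)\le\|Y_iB_i\|_1\le n+\sqrt{\Lambda^8n\cdot\kappa W}\le\kappa W/\sqrt\Lambda .$$
So $\Gamma_i:=Y_{i-1}^2-Y_i^2\succeq0$ satisfies $\operatorname{tr}(\Gamma_iS_i)\ge W/(\kappa\theta^2)$, while $\sum_i\Gamma_i\preceq Y_0^2\preceq\mathrm{Id}$.

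Let $\bar S$ be the average of the $S_i$, let $Q$ be its projection from (7), and let $Q':=\mathrm{Id}-Q$. We have $S_i\preceq2QS_iQ+2Q'S_iQ'$ and $\sum_i\|Q\Gamma_iQ\|_F^2\le\sum_i\operatorname{tr}(Q\Gamma_i)\le q$. Thus
$$\frac W{\kappa\theta^2}\le\frac1m\sum_i\operatorname{tr}(\Gamma_iS_i)\le2\operatorname{tr}(Y_0^2\bar SQ')+2r_+\sqrt{\frac qm}\le\frac{\kappa W}{\theta^4}+\frac{CW}\Lambda .$$
This is impossible when $C_0$ is large, which completes the induction.

Now apply (F3) to a maximizer of $\langle\xi,Y\cdot\rangle$ over $K$, for the final $Y$. This gives
$$w(Y^2K)\le w(YK)\le\kappa\,\omega(\bar r)\le\kappa W/\theta_k\le W/(400L),$$
which is the width bound.

For the gauge bound, sublinearity and Claim 4 give $\mathbb Eg(100\tilde o+Y^{-2}\varsigma)\le5$. By Markov's inequality, the symmetric convex body $S:=\{u:\tilde o\pm Y^{-2}u/100\in K\}$ contains $\varsigma$ with probability at least $0.9$. We have $\mathbb E\|\varsigma\|_S^2\le2(\mathbb E\|\varsigma\|_S)^2$ [Latała and Oleszkiewicz, 1994]. By the Paley–Zygmund inequality, $\|\varsigma\|_S$ exceeds half its mean with probability at least $1/8$, so $\mathbb E\|\varsigma\|_S\le2$. The contraction principle gives $\mathbb E\|Z\|_S\le L$, which is the gauge bound. ∎

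*Conclusion.* The initial body $K$ lies between $I\times[M,3M]$ and its dilate by $2$ about the barycenter. So (1) holds initially, by (F1).

Suppose (1) holds at the start of an epoch, and let $\rho:=\tau-\min f$. The height is $3\rho$-Lipschitz, because $\mathbb B/3\subset K$. By (5), Line 1 returns $y\in K$ of height at most $\min f+\rho/4$. The new $\sigma$ is therefore at least $3\rho/16$, and the new $\rho$ is at most $5\rho/8$.

For each $z\in K$, the point $\frac34y+\frac14z+\sigma e$ lies in the epigraph and below the new ceiling. So the new body contains $o+\frac14(K-\tilde o)$, and it also contains $o-\sigma e$. By Claim 5, (1) is preserved. After the last epoch, all gaps are at most $M/T$.

The total price of the run is $\lesssim n^{p\gamma}$. The price bounds hold for every exponent $p\ge2$, so taking $p=2$ shows that there are at most $\Lambda^Cn^3$ tests. Claim 1 now gives
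$$N_T(\varepsilon)\le\Lambda^Cn^3+\Lambda^{Cp}n^{p\gamma}(8c/\varepsilon)^p\qquad\text{for all }\varepsilon\ge M/T .$$
Choosing $k\ge2Cp/\eta$ gives the first bound. Integrating the minimum of this bound and $T$ gives the second. ∎

## 5 Lower bound

This section shows that $\gamma$ cannot be improved, even for an optimizer that knows $c$ and $\alpha$.

**Theorem 2.** *For every $\alpha\in(0,1]$, there is $C$ with the following property. Let $I=\mathbb B$, $c\ge M>0$ and $T\ge(Cdc/M)^C$, and fix any randomized algorithm.*

*(a) If $\alpha\le1/2$, there are $f$, an environment satisfying Assumption 1, and $\varepsilon\in[M/T,M]$ such that*
$$\mathbb EN_T(\varepsilon)\ge\frac1{C\ln^CT}\Big(\frac{c\,d^\gamma}\varepsilon\Big)^{1/\alpha}.$$

*(b) There are $f$ and an environment satisfying Assumption 1 such that*
$$\mathbb ER_T\ge\frac{c\,d^{\gamma_-}T^{1-\alpha}}{C\ln^CT}.$$

For $c\ge M\ge\varepsilon$, the term $d^3$ in Theorem 1 is dominated by the other term. Part (a) therefore matches the whole bound.

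**Proof.** We use two random families of functions. Averaging then yields a fixed function.

**Claim 6.** *For some instance and some $\epsilon\ge cT^{-\alpha}\max\{1/3,\ d/(12\ln8T)\}$, the expected number of queries with gap at least $\epsilon$ is at least $T/2$.*

*Proof of Claim 6.* Let $a^2:=d/(2\ln8T)$. If $a^2<2$, take $\epsilon:=c/(2T^\alpha)$ and $f(x)=\epsilon(1\pm x_1)$, and always answer $[0,2\epsilon]$. Every query has gap at least $\epsilon$ for one of the two signs.

Otherwise, let $\epsilon:=ca^2/(6T^\alpha)$. For $u$ uniform on the sphere, define
$$f_u(x):=\epsilon+\epsilon\max\Big\{\min_{s\in[0,1]}(a|x-su|-s),\ \min_{s\in[0,1]}(2a|x-su|+2s)-3\Big\}.$$
This function is convex, vanishes at $u$, and takes values in $[0,3a\epsilon]\subset[0,M]$.

Suppose $|\langle x,u\rangle|\le|x|/a$. Then the second minimum equals $2a|x|$, and the first lies in $[(1-2/a^2)a|x|,\ a|x|]$. For the lower bound, pair $x-su$ with the unit vector $\sqrt{1-a^{-2}}\,x_\perp/|x_\perp|-u/a$, where $x_\perp:=\Pi_{u^\perp}x$. Hence $f_u(x)\ge\epsilon$ and
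$$f_u(x)\in[f_0(x)-cT^{-\alpha},\,f_0(x)],\qquad f_0(x):=\epsilon+\epsilon\max\{a|x|,2a|x|-3\}.$$
The environment returns this interval when it is valid, and the exact value otherwise. The queries generated by these reference intervals are independent of $u$. Each violates $|\langle x,u\rangle|\le|x|/a$ with probability at most $2e^{-d/(2a^2)}=1/(4T)$. A union bound concludes. ∎

Claim 6 proves both parts with the exponent $1$ in place of $\gamma$ and $\gamma_-$. From now on, let $L:=C_1\ln T$, with $C_1$ a large absolute constant. If $d<16L^4$, the remaining powers of $d$ are logarithmic in $T$ and we are done. So assume that $\delta:=L^2/\sqrt d\le1/4$.

**Claim 7.** *Let $M=1$, $c\ge1$, $T\ge d$ and $\epsilon\in[1/(10d),1/10]$. There is a random instance such that, with probability at least $1/2$, for both $s=1$ and $s=p$,*
$$\sum_{t:\,\Delta_t\ge\epsilon/4}\Delta_t^s\ \ge\ L^{-Cp}\min\Big\{T\epsilon^s,\ \ d^2(c\sqrt d)^p,\ \ d\,\epsilon^s\big(c\sqrt d/\epsilon^2\big)^p\Big\}.$$

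*Proof of Claim 7.* Let $\Pi$ be a uniformly random orthogonal projection of rank $\lceil d/2\rceil$, and let $u$ be an independent uniform unit vector. Put
$$\Sigma:=\Pi+\epsilon^2\mathrm{Id},\qquad f_1(x):=\tfrac12\sqrt{x^\top\Sigma x},\qquad f_2(x):=\epsilon(2-\langle u,x\rangle),\qquad f:=\max\{f_1,f_2\}.$$

*The environment.* It keeps a record of facts about $\Pi$ and $u$. Let $\bar\Sigma$ be the mean of $\Sigma$ given the recorded facts about $\Pi$. To *disclose* a point $x$ is to record the cell containing $x^\top\Sigma x/|x|^2$ in a geometric grid of ratio $1+T^{-2}$. At the first query of a point $x$, the environment does the following.

1. It records whether $|x^\top\Sigma x-x^\top\bar\Sigma x|\le\delta\,x^\top\bar\Sigma x$. If not, the query is a *surprise* and $x$ is disclosed. In both cases, the record determines an interval $J^1\ni f_1(x)$ of length at most $2\delta f_1(x)$.
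2. If $\inf J^1>3\epsilon$, then $f(x)=f_1(x)$ and the answer is $J^1$. Otherwise $|\Pi x|\le12\epsilon$, and the environment continues.
3. Let $V:=L^2\epsilon^2\mathrm{Id}+\sum_ix_ix_i^\top$, summed over the earlier *novel* points. The point $x$ is novel if $x^\top V^{-1}x>1$. In that case $\langle u,x\rangle$ is recorded and $J^2:=\{f_2(x)\}$.
4. If $x$ is not novel, it is within $L\epsilon$ of the span $S$ of the points whose inner product with $u$ is recorded. Let $J^2$ have center $f_2(\Pi_Sx)$ and length $2\epsilon^2\delta$.
5. The answer is $\{\max(z_1,z_2):z_1\in J^1,z_2\in J^2\}$.

The same intervals are reused at later queries of $x$. When Assumption 1 requires a length below $|J^1|$, the environment discloses $x$ and shrinks $J^1$. Call this a *purchase of type 1*. When it requires a length below $|J^2|$, the environment records $\langle u,x\rangle$ and shrinks $J^2$ to a point. Call this a *purchase of type 2*. Each point gives at most one purchase of each type.

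The process *stops* after $m_1:=\lceil d^2/L^3\rceil$ purchases of type 1, or once $m_2:=\lfloor d/100\rfloor$ inner products are recorded. After the stop, or if some $J^2$ misses $f_2(x)$, the environment answers exactly. We analyze the process that ignores such misses. It agrees with the real one on the good event defined next.

*The good event.* Given $\Pi$, the optimizer's random seed and the record, $\Pi_{S^\perp}u$ is uniform on a sphere of radius at most $1$. So each $J^2$ misses with probability at most $T^{-2}$. By rotation invariance, the final $|\Pi_Su|$ is stochastically dominated by the norm of $m_2$ coordinates of $u$. Thus, with probability at least $3/4$, there is no miss, $|\Pi_Su|\le1/5$, and $|u-\Pi u|\ge1/2$.

On this event, $\min f\le1.5\epsilon$, while every query up to the stop has $f(X_t)\ge1.75\epsilon$. These queries therefore satisfy
$$\Delta_t\ge f(X_t)/7\ge\epsilon/4. \tag{11}$$

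*Little is learned about $\Pi$.* Let $n_s$ be the expected number of surprises, and let $\mathcal E:=\mathbb E\|\bar\Sigma_{\rm end}-\mathbb E\Sigma\|_F^2$. Given $u$ and the seed, the record is determined by the round, kind and value of each disclosure. Its entropy is thus at most $L(n_s+m_1+1)$.

Concentration on the rotation group [Meckes, 2019, Chapter 5] gives $\ln\mathbb E\exp\langle\Psi,\Pi-\mathbb E\Pi\rangle\le C\|\Psi\|_F^2/d$ for all $\Psi$. By the Donsker–Varadhan inequality, $\mathcal E$ is at most $C/d$ times the mutual information between $\Pi$ and the record. Hence
$$\mathcal E\le CL(n_s+m_1+1)/d. \tag{12}$$

To bound $n_s$, consider an update from $\bar\Sigma$ to $\bar\Sigma'$. Let $1+\lambda_i$ be the eigenvalues of $\bar\Sigma^{-1/2}\bar\Sigma'\bar\Sigma^{-1/2}$. Since $\bar\Sigma$ is a martingale, the expected decrease of $\ln\det\bar\Sigma$ is $\mathbb E\sum_i(\lambda_i-\ln(1+\lambda_i))$, a sum of nonnegative terms. A surprise changes $x^\top\bar\Sigma x$ by a relative amount larger than $\delta/2$. Then some $|\lambda_i|$ exceeds $\delta/2$, and the sum is at least $\delta^2/16$.

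The matrix $\mathbb E\Sigma$ is a multiple of the identity, with the same trace as $\bar\Sigma_{\rm end}$. Also $\lambda-\ln(1+\lambda)\le L\lambda^2$ when $1+\lambda\ge\epsilon^2$. Therefore
$$\delta^2n_s/16\le\mathbb E\big[\ln\det\mathbb E\Sigma-\ln\det\bar\Sigma_{\rm end}\big]\le CL\mathcal E .$$
Since $\delta^2d=L^4$, substituting in (12) and absorbing the term in $\mathcal E$ gives $\mathcal E\le Cd/L^2$.

*Few points are novel.* Suppose there are $\nu\ge m_2/2$ novel points. Each one at least doubles $\det V$. The matrix $\sum_ix_ix_i^\top$ has at most $\nu$ nonzero eigenvalues, all at most $d$. Those below $L^2\epsilon^2/4$ contribute at most $\nu/4$ to the growth of $\ln\det V$. So there are $q\ge\nu/L$ larger ones.

Let $Q$ project onto the corresponding eigenvectors. Then
$$\operatorname{tr}(\Pi Q)\le\frac4{L^2\epsilon^2}\sum_i|\Pi x_i|^2\le\frac{576\,\nu}{L^2}\le\frac q4 .$$
This holds for every $\Pi$ consistent with the record, whereas $\operatorname{tr}((\mathbb E\Pi)Q)\ge q/2$. Hence $\|\bar\Sigma_{\rm end}-\mathbb E\Sigma\|_F^2\ge q/16\ge d/(CL)$. By Markov's inequality, this has probability at most $C/L\le1/4$.

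*The three cases.* With probability at least $1/2$, (11) holds and one of the following occurs.

- The process does not stop. Then all $T$ queries have gap at least $\epsilon/4$.
- There are $m_1$ purchases of type 1. By (11), each such point, with gap $\Delta\le1$, was queried at least $(c/(14\delta\Delta))^p$ times. It contributes at least $(c/(14\delta))^p$ to the sum.
- There are at least $m_2/2$ purchases of type 2. Each such point was queried at least $(c/(2\epsilon^2\delta))^p$ times.

These cases give the three terms of the minimum. ∎

We apply Claim 7 to $\mu f$ for some $\mu\le M$, which replaces $c$ by $c/\mu\ge1$.

For (a), take $\mu=M$, $s=p$ and $\epsilon=1/(10d)$. The middle term is the smallest, so
$$\mathbb E\sum_{t:\,\Delta_t\ge M/(40d)}\Delta_t^p\ge L^{-Cp}c^pd^{2+p/2}.$$
These gaps fall into $O(\ln d)$ dyadic ranges. For the lower end $\varepsilon$ of one of them, $\varepsilon^p\,\mathbb EN_T(\varepsilon)\ge L^{-Cp}(cd^{1/2+2\alpha})^p$.

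For (b), take $s=1$, $\epsilon=d^{-1/(2p-1)}/10$ and $\mu=c\sqrt d\,(d^2/(T\epsilon))^\alpha$. The assumption on $T$ ensures that $\mu\le M$. All three terms are at least $T\epsilon$, so
$$\mathbb ER_T\ge L^{-Cp}\mu T\epsilon\ge L^{-Cp}\,c\,d^{\frac12+\alpha+\frac\alpha{2-\alpha}}\,T^{1-\alpha}.$$
Together with Claim 6, this proves the theorem. ∎

## 6 Conclusions

For $\alpha\le1/2$, the guarantee behind the regret analysis of Dyadic Search extends to dimension $d$ with $c$ replaced by $c\,d^{\max\{1,\,1/2+2\alpha\}}$, and no smaller exponent is possible.

Two questions remain open. For $1/4<\alpha\le1/2$, the bounds on the cumulative regret differ by a factor $d^{\gamma-\gamma_-}\le d^{1/6}$. For $\alpha>1/2$, we have no upper bound matching Theorem 2(b).

## References

- F. Bachoc, T. Cesari, R. Colomboni, A. Paudice (2022a). A near-optimal algorithm for univariate zeroth-order budget convex optimization. arXiv:2208.06720.
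- F. Bachoc, T. Cesari, R. Colomboni, A. Paudice (2022b). Regret analysis of Dyadic Search. arXiv:2209.00885.
- F. Bachoc, T. Cesari, R. Colomboni, A. Paudice (2024). A theoretical framework for zeroth-order budget convex optimization. *TMLR*.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- A. Belloni, T. Liang, H. Narayanan, A. Rakhlin (2015). Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*.
- P. Bizeul, B. Klartag (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo (2024). Online Newton method for bandit convex optimisation. *COLT*.
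- R. Latała, K. Oleszkiewicz (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109.
- Y. T. Lee, A. Sidford, S. Vempala (2018). Efficient convex optimization with membership oracles. *COLT*.
- E. Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- E. Milman (2015). On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*.
- Y. Nesterov, V. Spokoiny (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- G. Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
- N. Rajaraman, Y. Han (2026). The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
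- C.-H. Rhee, P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- A. Risteski, Y. Li (2016). Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*.
- A. Suvorikova, I. Pavlov, A. Vasin, G. Bychkov, A. Antsiferova, D. Dvinskikh, A. Gasnikov (2026). Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity. arXiv:2605.31346.
- M. Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
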